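\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\gp}{g_{\mathrm{PP}}}
\newcommand{\gn}{g_{\mathrm{NP}}}
\newcommand{\Prb}{\mathbb{P}}

\title[Growth of perturbed Higham squared matrices]{On the full growth factor of perturbed Higham squared matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65F05, 15A23, 60B20}

\begin{document}

\begin{abstract}
The growth factor of Gaussian elimination with partial pivoting is at most $2^{n-1}$, and Higham and Higham described all real matrices that reach this bound. Edelman, Urschel, and Zhu computed how the last pivot of such a matrix responds to a change in one entry when no pivoting is used. We treat the whole growth factor, perturbations of every entry, and partial pivoting. Let $A$ be such a matrix, with its rows in pivot order and $\|A\|_{\max}=1$. For every $E$ with $\|EA^{-1}\|_\infty\le\delta\le 1/13$, we determine the growth factor of $A+E$, with or without partial pivoting, up to a factor $1+O(\delta)$. Without pivoting, the least growth over these $E$ is $(1+O(\delta))/(\delta+2^{1-n})$. With partial pivoting, the growth is $2+O(\delta)$ whenever the first pivot row changes. Under Gaussian noise of standard deviation $0<\sigma\le 1/(40n\|A^{-1}\|_2)$, partial pivoting has growth $2+O(n\sigma\|A^{-1}\|_2)$ with probability at least $1-1/n-ne^{-2n}$, and has growth above $14\cdot 2^m/\sigma$ with probability at most $2^{-m(m+1)/2}+ne^{-2n}$. The term $1/n$, the scale $1/\sigma$, and the coefficient of $m^2$ are sharp, and some restriction on $\sigma\|A^{-1}\|_2$ is needed for the growth to be near $2$.
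\end{abstract}

\maketitle

\section{Introduction to Growth Near Higham$^2$ Matrices}

The accuracy of Gaussian elimination depends on how large the entries of a matrix become as the algorithm runs. The \emph{growth factor} of $B\in\mathrm{GL}_n(\R)$ is the largest magnitude of an entry of $B$ or of a Schur complement formed during elimination, divided by $\|B\|_{\max}$. We write $\gn(B)$ for the growth factor with no pivoting and $\gp(B)$ for the growth factor with partial pivoting. Throughout, arithmetic is exact and $n\ge3$. Wilkinson \cite[p.~212]{W} showed that $\gp\le 2^{n-1}$, with equality for
\begin{equation}\label{eq:W}
W=\begin{pmatrix*}[r] 1&&&1\\ -1&\ddots&&\vdots\\ \vdots&\ddots&1&1\\ -1&\cdots&-1&1\end{pmatrix*}.
\end{equation}
Higham and Higham \cite{HH} found all real matrices that give equality. Edelman, Urschel, and Zhu \cite{EUZ} named these \emph{Higham$^2$ matrices} and began their sensitivity analysis. Their main theorem \cite[Theorem 2.3]{EUZ} is a formula for the last pivot, without pivoting, after one entry is changed by $\epsilon$. It implies that changing entry $(1,n-1)$ brings the last pivot down to $(4+o(1))/|\epsilon|$ or less, provided $2^n|\epsilon|\to\infty$. A small last pivot does not imply small growth, however. That perturbation leaves the entry $U_{n-1,n}=2^{n-2}$ of the upper triangular factor untouched. The formula also does not address partial pivoting, where a tiny perturbation can change the pivot order.

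In this paper we analyze the growth factor itself. Let $A$ be a Higham$^2$ matrix, normalized as in Proposition \ref{prop:HH}. Our main result, Theorem \ref{thm:main}, is an exact formula for every entry of the Schur complements of $A+E$, for a general matrix $E$ and a family of pivot sets that we call admissible. The formula of \cite{EUZ} is the case of one perturbed entry and the final step. When $\|EA^{-1}\|_\infty\le\delta\le1/13$, partial pivoting only visits admissible sets, and both growth factors are determined up to a factor $1+O(\delta)$ by $n-1$ explicit scalars (Corollary \ref{cor:growth}). The implied constant depends on neither $n$ nor $A$. In this range the two algorithms behave very differently. Partial pivoting has growth $2+O(\delta)$ as soon as it rejects the first row as its first pivot (Corollary \ref{cor:pp}). Without pivoting, the best possible growth is $(1+O(\delta))/(\delta+2^{1-n})$. It is achieved by an explicit perturbation with entries at most $\delta$, regardless of the condition number of $A$ (Corollary \ref{cor:np}).

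Random perturbations have been studied mainly for general matrices. Sankar, Spielman, and Teng \cite{SST} gave a smoothed analysis of elimination without pivoting, and Sankar \cite{San} gave a quasi-polynomial bound for partial pivoting. The best general bound we know of is due to Urschel \cite[Theorem 1.6]{U}: if $\|A\|_2\le1$, $0<\sigma<1$, and $G$ is standard Gaussian, then partial pivoting on $A+\sigma G$ has growth at most $n^{C_\alpha}\sigma^{-O(\log\log n)}$ with probability $1-n^{-\alpha}$, for large $n$. Spielman and Yu \cite{SY} proved lower bounds on the probability of large growth when $A=0$. Closer to our setting, it is a familiar experimental fact that noise or a row exchange can remove the growth of $W$ (see, e.g., \cite{M}). Peca-Medlin \cite{PM} studied neighborhoods of matrices with large partial pivoting growth and small complete pivoting growth, and saw the former concentrate near the latter.

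For Higham$^2$ matrices and $\sigma\le1/(40n\|A^{-1}\|_2)$, Theorem \ref{thm:gauss} goes well beyond the general bound. The growth under partial pivoting is less than $4$ with probability about $1-1/n$, \emph{however small $\sigma$ is}. For fixed $\alpha$, it is at most $n^{o(1)}/\sigma$ with probability $1-O(n^{-\alpha})$. We give no new upper bound for larger $\sigma$. The deterministic theory is in Section \ref{sec:det}, the Gaussian theory is in Section \ref{sec:gauss}, and matching lower bounds are in Section \ref{sec:sharp}.

\section{Arbitrary Perturbations \& Higham$^2$ Matrices}\label{sec:det}

We begin with a bordering identity for general matrices (Lemma \ref{lem:border}) and the classification of Higham$^2$ matrices (Proposition \ref{prop:HH}). Together they give our formula (Theorem \ref{thm:main}), from which we read off the growth factors (Corollaries \ref{cor:growth}, \ref{cor:pp} \& \ref{cor:np}).

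Let $[k]=\{1,\dots,k\}$, let $\one$ be the all-ones vector, and let $\one_{>k}$ be the indicator vector of $\{k+1,\dots,n\}$. The columns of $A$ and $B$ are $a_j$ and $b_j$, and the norm $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum. Rows always keep their original labels. If $|T|=k$ and $B_{T,[k]}$ is nonsingular, let $\El_Tx$ be the unique vector in $x+\operatorname{span}\{b_1,\dots,b_k\}$ that vanishes on $T$. After $k$ steps of elimination with set of pivot rows $T$, the Schur complement, padded with zeros, is $\El_TB$.

The following lemma is a form of the classical quotient formula for Schur complements \cite{CH}.

\begin{lemma}\label{lem:border}
Let $1\le k\le n-1$, $|J|=k+1$, and $K=[k]\cup\{n\}$, and suppose $B_{J,K}$ is nonsingular. Let $Qx$ be the vector in $\operatorname{span}\{b_j:j\in K\}$ that agrees with $x$ on $J$, and let $\pi^Tx$ be the coefficient of $b_n$ in $Qx$. Let $\ell\in J$ and $T=J\setminus\{\ell\}$. Then $B_{T,[k]}$ is nonsingular if and only if $\pi_\ell\ne0$, in which case
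\begin{equation}\label{eq:border}
\El_Tx=(I-Q)x+(\pi^Tx)\,v,\qquad\text{where}\quad v=\El_Tb_n=Qe_\ell/\pi_\ell .
\end{equation}
In particular, $v_\ell=1/\pi_\ell$.
\end{lemma}

\begin{proof}
By Cramer's rule, $\pi_\ell=\pm\det B_{T,[k]}/\det B_{J,K}$. The vector $(I-Q)x+(\pi^Tx)Qe_\ell/\pi_\ell$ vanishes on $T$. It differs from $x$ by a combination of the $b_j$, $j\in K$, in which $b_n$ has coefficient zero, so it equals $\El_Tx$. Taking $x=b_n$ identifies $v$.
\end{proof}

We use the classification in the normalization of \cite{EUZ}. Let $L$ be the unit lower triangular matrix with all entries below the diagonal equal to $-1$.

\begin{proposition}[{\cite[Theorem 2.2]{HH}}]\label{prop:HH}
If $A\in\mathrm{GL}_n(\R)$ has $\|A\|_{\max}=1$ and growth $2^{n-1}$ under partial pivoting, then, after permuting its rows and changing their signs,
\begin{equation}\label{eq:HH}
A=LU\quad\text{with $U$ upper triangular},\qquad a_n=\one .
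\end{equation}
\end{proposition}

From now on, a Higham$^2$ matrix is a nonsingular $A$ with $\|A\|_{\max}=1$ that satisfies \eqref{eq:HH}. Set
\[
y=(2^{-1},2^{-2},\dots,2^{-(n-1)},2^{-(n-1)})^T,\qquad \mathcal C_k=\{x\in\R^n: x_{k+1}=\dots=x_n\}.
\]
The first $j$ columns of $L$ form a basis of $\mathcal C_j\cap y^\perp$ for $j<n$, and $y^T\one=1$. Hence, for $1\le k\le n-1$,
\begin{equation}\label{eq:struct}
y^TA=e_n^T,\qquad \operatorname{span}\{a_1,\dots,a_k,a_n\}=\mathcal C_k,\qquad y^T\one_{>k}=y_k=2^{-k}.
\end{equation}

Call a set $T\subset[n]$ of size $k$, $1\le k\le n-1$, \emph{admissible} if at most one of its elements exceeds $k$. Such a set has the form
\[
T=J\setminus\{\ell\},\qquad J=[k]\cup\{i\},\qquad i>k,
\]
where we take $i=\ell=k+1$ if $T=[k]$. We call $\ell$ the \emph{omitted row}. Let $R$ be the projection onto $\mathcal C_k$ given by $(Rx)_m=x_m$ for $m\le k$ and $(Rx)_m=x_i$ for $m>k$. Thus $Rx=Rx'$ exactly when $x$ and $x'$ agree on $J$. Put $r=Re_\ell$, so that $r=\one_{>k}$ if $T=[k]$ and $r=e_\ell$ otherwise. Note that $\|R\|_\infty=1$ and $\|I-R\|_\infty\le2$. For $0\le\delta<1$ we always write
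\[
\rho=\delta/(1-\delta).
\]

\begin{theorem}\label{thm:main}
Let $A$ be a Higham$^2$ matrix, $B=A+E$, and $F=EA^{-1}$. Let $T$ be an admissible set of size $k$ for which $I+RF$ is invertible, and define
\[
\psi^T=y^T(I+RF)^{-1},\qquad \Delta=(I-R)F(I+RF)^{-1},\qquad \theta=\theta(T)=\psi^Tr .
\]
Then $B_{T,[k]}$ is nonsingular if and only if $\theta\ne0$, in which case
\begin{equation}\label{eq:main}
\El_TB=(I+\Delta)\Big[(I-R)A+\frac1\theta\, r\,\big(e_n^T-\psi^T(I-R)A\big)\Big].
\end{equation}
If $\|F\|_\infty\le\delta<1$, then $I+RF$ is invertible for every admissible $T$, and
\begin{equation}\label{eq:small}
\|\Delta\|_\infty\le2\rho,\qquad \|\psi-y\|_1\le\rho,\qquad \big|\theta-2^{-\min(\ell,k)}\big|\le\rho .
\end{equation}
If, in addition, $\theta\neq0$, then
\begin{equation}\label{eq:size}
\frac1{|\theta|}\le\|\El_Tb_n\|_\infty\le\|\El_TB\|_{\max}\le\frac{(1+2\rho)^2}{|\theta|}.
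\end{equation}
\end{theorem}

\begin{proof}
We have $B=(I+F)A$, so the columns $b_j$, $j\in K$, span $(I+F)\mathcal C_k$. The matrix $I+RF$ maps $\mathcal C_k$ bijectively onto itself. Given $x$, the vector $c=(I+RF)^{-1}Rx$ therefore lies in $\mathcal C_k$, and $R(I+F)c=c+RFc=Rx$. So $(I+F)c$ agrees with $x$ on $J$. As $x$ is arbitrary, $B_{J,K}$ is nonsingular. The coefficient of $b_n$ in $(I+F)c$ is the coefficient of $a_n$ in $c$, which is $y^Tc$ by \eqref{eq:struct}. Since $(I+F)(I+RF)^{-1}=I+\Delta$, the objects of Lemma \ref{lem:border} are
\begin{equation}\label{eq:Qpi}
Q=(I+\Delta)R,\qquad \pi^T=\psi^TR,\qquad \pi_\ell=\theta .
\end{equation}
The identity $R(I+F)=(I+RF)-(I-R)$ now gives
\begin{equation}\label{eq:QB}
(I-Q)B=(I+\Delta)(I-R)A,\qquad \pi^TB=e_n^T-\psi^T(I-R)A .
\end{equation}
Substituting into \eqref{eq:border} proves \eqref{eq:main}.

Suppose $\|F\|_\infty\le\delta<1$. The Neumann series gives $\|(I+RF)^{-1}\|_\infty\le1/(1-\delta)$ and $\|(I+RF)^{-1}-I\|_\infty\le\rho$. This proves \eqref{eq:small}, because $\|y\|_1=\|r\|_\infty=1$ and $y^Tr=2^{-\min(\ell,k)}$.

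The lower bound in \eqref{eq:size} follows from $v_\ell=1/\theta$. For the upper bound, it suffices to show that each column $u$ of the bracket in \eqref{eq:main} has $\|u\|_\infty\le(1+2\rho)/|\theta|$. The last column is $r/\theta$. For $j<n$, the $j^{th}$ column is
\[
u=d-(\psi^Td/\theta)\,r,\qquad d=(I-R)a_j,
\]
where $d_m=0$ for $m\le k$ and $d_m=A_{mj}-A_{ij}\in[-2,2]$ for $m>k$. By \eqref{eq:small}, both $|\theta|$ and $\sum_{p>k}|\psi_p|$ are at most $\frac12+\rho$. If $\ell\le k$, then $|u_\ell|=|\psi^Td/\theta|\le(1+2\rho)/|\theta|$, and the other entries are at most $2\le(1+2\rho)/|\theta|$ in magnitude. If $T=[k]$, then $\theta=\sum_{p>k}\psi_p$, and $u$ vanishes on $[k]$ and has entries
\begin{equation}\label{eq:avg}
u_m=\frac1\theta\sum_{p>k}\psi_p\,(A_{mj}-A_{pj}),\qquad m>k,
\end{equation}
which obey the same bound.
\end{proof}

To recover the setting of \cite{EUZ}, take $T=[n-1]$, so that $R=I$ and the last pivot is $1/\theta$. For $E=\epsilon\,e_se_t^T$, the Sherman--Morrison formula gives
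\[
\theta=2^{1-n}-\frac{\epsilon\,y_s\,(A^{-1})_{tn}}{1+\epsilon\,(A^{-1})_{ts}},
\]
which is \cite[Theorem 2.3]{EUZ} written in terms of $A^{-1}$. For general $E$ with $\|F\|_\infty\le\delta<1$, the scalar $\theta$ is nearly an affine function of $E$: it differs from $2^{-\min(\ell,k)}-y^TREA^{-1}r$ by at most $\delta\rho$. We next show that these scalars govern the growth factor.

\begin{corollary}\label{cor:growth}
Let $A$ be a Higham$^2$ matrix and $\|EA^{-1}\|_\infty\le\delta\le1/13$. Apply Gaussian elimination to $A+E$, either with no pivoting (if it does not break down) or with partial pivoting and any rule for ties. Let $T_k$ be the set of the first $k$ pivot rows. Then $T_1,\dots,T_{n-1}$ are admissible, and the growth factor $g$ satisfies
\[
\frac{\Theta}{1+\delta}\le g\le(1+2\rho)^2(1+\rho)\,\Theta\le\frac32\,\Theta,\qquad\text{where}\quad \Theta=\max_{1\le k\le n-1}\frac1{|\theta(T_k)|}.
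\]
\end{corollary}

\begin{proof}
Here $\rho\le1/12$, and $B=A+E$ is nonsingular. Admissibility is clear without pivoting. With partial pivoting, $T_1$ is admissible. Suppose $T_k$ is admissible and $k\le n-2$. Since $a_{k+1}\in\mathcal C_{k+1}\setminus\mathcal C_k$, we have $(I-R)a_{k+1}=\alpha f$ for some $\alpha\ne0$, where $f=e_{k+1}$ if $i>k+1$ and $f=\one_{>k+1}$ if $i=k+1$. By \eqref{eq:main}, the next pivot column is
\begin{equation}\label{eq:pivcol}
\El_{T_k}b_{k+1}=\alpha\,(I+\Delta)u,\qquad u=f-(\psi^Tf/\theta)\,r .
\end{equation}
The set $T_{k+1}$ can fail to be admissible only if both $i$ and the new pivot row exceed $k+1$. But if $i>k+1$, then $u$ is supported on $\{\ell,k+1\}$. One of these two entries of $(I+\Delta)u$ has magnitude at least $(1-2\rho)\|u\|_\infty$, while all other entries have magnitude at most $2\rho\|u\|_\infty$. The new pivot row is therefore $\ell$ or $k+1$, and $T_{k+1}$ is admissible.

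The bounds on $g$ follow from \eqref{eq:size} and $1-\delta\le\|B\|_{\max}\le1+\delta$. The entries of $B$ itself are covered because $\Theta\ge1/(\frac12+\rho)\ge1$.
\end{proof}

Under partial pivoting, the growth is essentially frozen by the first row interchange, provided that it occurs before the growth reaches order $1/\delta$.

\begin{corollary}\label{cor:pp}
Let $A$ be a Higham$^2$ matrix and $\|EA^{-1}\|_\infty\le\delta\le1/13$. Let $q$ be the first step at which partial pivoting on $A+E$ interchanges rows, with $q=n-1$ if there is none. If $2^q\rho\le1/6$, then
\[
\big|\gp(A+E)-2^q\big|\le5\cdot4^q\rho .
\]
In particular, if row $1$ is not the first pivot row, then $|\gp(A+E)-2|\le20\rho$.
\end{corollary}

\begin{proof}
Let $s=2^q\rho\le1/6$. If an interchange occurs, the omitted row of $T_q$ is $q$. We claim that the same holds for every later $T_k$. Suppose it holds for some $k$ with $q\le k\le n-2$, so that $r=e_q$ in \eqref{eq:pivcol}. For both forms of $f$ we have $y^Tf=2^{-k-1}$. Hence, by \eqref{eq:small},
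\[
|u_q|=\frac{|\psi^Tf|}{|\theta|}\le\frac{2^{-k-1}+\rho}{2^{-q}-\rho}\le\frac{\frac12+s}{1-s}\le\frac45 ,
\]
and $\|u\|_\infty=1$. The rows of $\Delta$ indexed by $J$ vanish, so entry $q$ of $(I+\Delta)u$ is $u_q$. The entries on the support of $f$ have magnitude at least $1-2\rho\ge\frac56$. Row $q$ is thus not chosen, which proves the claim.

With or without an interchange, it follows that $|\theta(T_k)-2^{-\min(q,k)}|\le\rho$ for all $k$. So $2^q/(1+s)\le\Theta\le2^q/(1-s)$. As $\delta\le\rho\le s/2$, Corollary \ref{cor:growth} gives
\[
1-2s\le\frac{\gp(A+E)}{2^q}\le\frac{(1+s)^2(1+s/2)}{1-s}\le1+5s .
\]
The last inequality holds at $s=0$ and $s=1/6$, and in between by convexity.
\end{proof}

Without pivoting no such collapse is possible. The best one can do, up to a factor $1+O(\delta)$, is to subtract $\delta$ times the last row from every row.

\begin{corollary}\label{cor:np}
Let $A$ be a Higham$^2$ matrix and $0<\delta\le1/5$. If $\|EA^{-1}\|_\infty\le\delta$ and elimination without pivoting does not break down on $A+E$, then
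\[
\gn(A+E)\ge\frac1{(1+\delta)(2^{1-n}+\rho)} .
\]
The perturbation $E_*=-\delta\,\one e_n^TA$ has $\|E_*A^{-1}\|_\infty=\|E_*\|_{\max}=\delta$ and
\[
\gn(A+E_*)\le\frac1{(1-\delta)(2^{1-n}+\rho)}<\frac1\delta .
\]
\end{corollary}

\begin{proof}
The lower bound follows from \eqref{eq:small} and \eqref{eq:size} with $T=[n-1]$. For $E_*$ we have $F=-\delta\one e_n^T=RF$. Therefore $\Delta=0$, $\psi=y+\rho e_n$, and $\theta([k])=2^{-k}+\rho\ne0$. The nonzero entries in the last column of $\El_{[k]}B$ equal $1/(2^{-k}+\rho)$. Since $\psi\ge0$, each entry \eqref{eq:avg} in another column is a convex combination of numbers in $[-2,2]$. Finally, $2\le1/(2^{1-n}+\rho)$ and $\|B\|_{\max}\ge1-\delta$.
\end{proof}

The experiments of \cite{EUZ} favor perturbing only the first row, and this loses only about a factor of two. For $E=-\delta\,e_1e_n^TA$, the same computation gives $\Delta=0$, $\psi=y+\frac\delta2e_n$, and $\gn(A+E)\le2/\delta$.

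\section{Gaussian Perturbations \& Higham$^2$ Matrices}\label{sec:gauss}

We now apply Section \ref{sec:det} to Gaussian noise. As in \cite{SST}, we use that a fresh Gaussian column is unlikely to lie near a given hyperplane. Theorem \ref{thm:main} reduces each elimination step to a single such event. With partial pivoting, large growth requires many of these events in succession.

\begin{theorem}\label{thm:gauss}
Let $A$ be a Higham$^2$ matrix, let $G$ have independent standard normal entries, and let $\sigma>0$ satisfy $\tau:=n\sigma\|A^{-1}\|_2\le1/40$. Then $B=A+\sigma G$ has the following properties.
\begin{enumerate}
\item[(i)] $\Prb\big[\,|\gp(B)-2|\le65\tau\,\big]\ge1-1/n-ne^{-2n}$. Moreover, for fixed $A$, $\Prb[\gp(B)\le3]\to1-1/n$ as $\sigma\to0$.
\item[(ii)] For every integer $m\ge1$,
\[
\Prb\big[\gp(B)>14\cdot2^m/\sigma\big]\le2^{-m(m+1)/2}+ne^{-2n}.
\]
\item[(iii)] For every $t>0$, $\Prb[\gn(B)>t]\le7n/(\sigma t)+ne^{-2n}$. This remains true if all rows of $G$ except the first are replaced by zero.
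\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal G$ be the event that every row of $G$ has Euclidean norm at most $3\sqrt n$. By Gaussian concentration, $\Prb[\mathcal G]\ge1-ne^{-2n}$. On $\mathcal G$, each row of $F=\sigma GA^{-1}$ has $1$-norm at most $3\tau$. So we may take $\delta=3\tau<1/13$, and then $\rho\le1/12$ and $20\rho\le65\tau$.

The first column of $A$ is a multiple of $(1,-1,\dots,-1)^T$. Hence $|B_{11}|,\dots,|B_{n1}|$ are independent with a common continuous law. The event $\mathcal H$ that partial pivoting first chooses row $1$ therefore has probability exactly $1/n$. Corollary \ref{cor:pp}, applied on $\mathcal G\setminus\mathcal H$, proves the first claim of (i). As $\sigma\to0$, we have $\|F\|_\infty\to0$ almost surely. Once $\|F\|_\infty$ is small enough in terms of $n$, Corollary \ref{cor:pp} shows that $\gp(B)\le3$ exactly when $q=1$, that is, off $\mathcal H$. This proves the second claim.

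For (ii) and (iii), consider either algorithm. Elimination without pivoting almost surely does not break down, because the leading minors of $B$ are polynomials in $G$ that are nonzero at $G=0$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by columns $1,\dots,k$ and $n$ of $G$. The set $T_k$ is $\mathcal F_k$-measurable. For $1\le k\le n-2$, let $\Omega_k\in\mathcal F_k$ be the event that $T_k$ is admissible, that the corresponding $B_{J,K}$ is nonsingular, and that the vector $\pi$ of Lemma \ref{lem:border} has $|\pi_1|\ge5/12$. By Corollary \ref{cor:growth}, \eqref{eq:small}, and \eqref{eq:Qpi}, we have $\mathcal G\subset\Omega_k$. Define
\[
\xi_{k+1}=\pi^Tb_{k+1}\ \text{ on }\Omega_k,\qquad \xi_{k+1}=\infty\ \text{ off }\Omega_k .
\]
Then $\xi_{k+1}$ is $\mathcal F_{k+1}$-measurable. On $\Omega_k$, it is conditionally normal given $\mathcal F_k$, with standard deviation at least $\sigma|\pi_1|\ge5\sigma/12$. This uses only the noise in the first row. Hence
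\begin{equation}\label{eq:ball}
\Prb\big[\,|\xi_{k+1}|\le h\ \big|\ \mathcal F_k\big]\le2h/\sigma\qquad\text{for all }h>0 .
\end{equation}

Now work on $\mathcal G$. Let $v^{(k)}=\El_{T_k}b_n$ and $\gamma_k=\|v^{(k)}\|_\infty$. By Corollary \ref{cor:growth} and \eqref{eq:size}, the growth factor is at most $\frac32\max_{1\le k\le n-1}\gamma_k$. By \eqref{eq:border} and \eqref{eq:QB}, the pivot column at step $k+1$ is
\[
x=z+\xi_{k+1}v^{(k)},\qquad z=(I-Q)b_{k+1},\qquad \|z\|_\infty\le2(1+2\rho)\le\tfrac73 .
\]
If $p$ is the next pivot row, this step applies the linear map $w\mapsto w-(w_p/x_p)x$. The map sends $x$ to $0$ and $v^{(k)}$ to $v^{(k+1)}$, so
\[
\xi_{k+1}v^{(k+1)}=-z+(z_p/x_p)\,x .
\]
With partial pivoting, $|x_p|=\|x\|_\infty$. Without pivoting, $p=k+1\in J$, and so $z_p=0$. Thus, for $2\le k\le n-1$,
\begin{align}
|\xi_k|\,\gamma_k&\le14/3\quad\text{and}\quad\gamma_k\le2\gamma_{k-1}&&\text{with partial pivoting},\label{eq:recpp}\\
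|\xi_k|\,\gamma_k&\le7/3&&\text{with no pivoting}.\label{eq:recnp}
\end{align}

To prove (ii), let $t=14\cdot2^m/\sigma$. Note that $\sigma\le1$, since $\|A^{-1}\|_2\ge\|y\|_2\ge\frac12$. Suppose that $\mathcal G$ holds and $\gp(B)>t$. Then $\mathcal H$ holds, as otherwise $\gp(B)<4$. Also, $\gamma_k>2t/3$ for some $k$. Since $\gamma_k\le2^k(1+\delta)$, this $k$ exceeds $m$. By \eqref{eq:recpp}, for $j=0,\dots,m-1$ we have $\gamma_{k-j}>2^{-j}\cdot2t/3$, and therefore
\[
|\xi_{k-j}|<7\cdot2^j/t=\sigma\,2^{j-m-1}.
\]
We have $\mathcal H\in\mathcal F_1$ and $k-j\ge2$. For fixed $k$, successive conditioning and \eqref{eq:ball} show that $\mathcal H$ and these $m$ inequalities hold together with probability at most
\[
\frac1n\prod_{j=0}^{m-1}2^{j-m}=\frac1n\,2^{-m(m+1)/2}.
\]
Summing over $k\le n-1$ proves (ii).

In (iii) we may assume $t\ge5$. On $\mathcal G$ we have $\gamma_1\le(1+2\rho)/(\frac12-\rho)<3$. So $\gn(B)>t$ forces $\gamma_k>2t/3$ for some $k\ge2$, and then $|\xi_k|<7/(2t)$ by \eqref{eq:recnp}. A union bound and \eqref{eq:ball} finish the proof.
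\end{proof}

Taking $m=\lceil\sqrt{2\alpha\log_2n}\,\rceil$ in (ii) gives $\gp(B)\le28\cdot2^{\sqrt{2\alpha\log_2n}}/\sigma$ with probability at least $1-n^{-\alpha}-ne^{-2n}$. This is the bound $n^{o(1)}/\sigma$ stated in the introduction.

\section{Sharpness Results}\label{sec:sharp}

This section contains three lower bounds. The first two use Wilkinson's matrix \eqref{eq:W} and match Corollary \ref{cor:np} and Theorem \ref{thm:gauss}(ii). The third shows that Theorem \ref{thm:gauss}(i) needs a hypothesis on $\|A^{-1}\|_2$.

Evaluating on the columns of $W$, which are $e_j-\one_{>j}$ for $j<n$ and $\one$, confirms that
\[
(W^{-1}b)_n=y^Tb,\qquad (W^{-1}b)_j=\frac12\Big(b_j-2^j\sum_{p>j}y_pb_p\Big)\quad\text{for }j<n .
\]
It follows that $\|W^{-1}\|_\infty=\|W^{-1}e_n\|_1=1$.

\begin{proposition}\label{prop:max}
If $\|E\|_{\max}\le\epsilon<1/n$ and elimination without pivoting does not break down on $W+E$, then
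\[
\gn(W+E)\ge\frac1{1+\epsilon}\Big(2^{1-n}+\frac{\epsilon}{1-n\epsilon}\Big)^{-1}.
\]
\end{proposition}

\begin{proof}
The matrix $F=EW^{-1}$ has $\|F\|_\infty\le n\epsilon$ and $\|Fe_n\|_\infty\le\epsilon$. So
\[
|\theta([n-1])|=\big|y_n-y^T(I+F)^{-1}Fe_n\big|\le2^{1-n}+\epsilon/(1-n\epsilon).
\]
Now apply \eqref{eq:size} and $\|W+E\|_{\max}\le1+\epsilon$.
\end{proof}

By Corollary \ref{cor:np}, for $\epsilon\le1/5$ every Higham$^2$ matrix is within entrywise distance $\epsilon$ of a matrix with $\gn<1/\epsilon$. Proposition \ref{prop:max} shows that this is optimal, including the constant, when $2^{-n}\ll\epsilon\ll1/n$.

For the tail bound we force a run of favorable elimination steps, a strategy also used by Spielman and Yu \cite{SY} for centered Gaussian matrices.

\begin{proposition}\label{prop:tail}
There is an absolute constant $C$ such that, if $n\ge C$, $0<\sigma\le n^{-3}$, and the integer $m\ge1$ satisfies $m+\log_2(1/\sigma)\le n-C$, then
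\[
\Prb\big[\gp(W+\sigma G)>14\cdot2^m/\sigma\big]\ge\sigma^C\,2^{-(m+2\log_2n)^2/2}.
\]
\end{proposition}

\begin{proof}
All implied constants are absolute, and $n$ is large. Let $\lambda=\sqrt{2\ln(8n)}$, so that $n$ standard normal variables all lie in $[-\lambda,\lambda]$ with probability at least $3/4$. Write $\theta_k=\theta([k])$. We construct decreasing events $\mathcal A_k\in\mathcal F_k$, $1\le k\le n-1$, on which
\begin{enumerate}
\item[(a)] the entries of $G$ in columns $[k]\cup\{n\}$ are at most $20\lambda$ in magnitude,
\item[(b)] $T_k=[k]$, and
\item[(c)] $\theta_k=2^{-k}(1+O(1/n))^k$, so that $\theta_k$ is within a constant factor of $2^{-k}$.
\end{enumerate}
The objects $Q$, $\pi$, and $\theta_k=\pi_{k+1}$ attached to $T=[k]$ depend only on the columns $[k]\cup\{n\}$ of $B$. Under (a), we may therefore apply Theorem \ref{thm:main} with the other columns of $G$ set to zero, and with $\delta=20n\sigma\lambda=o(1/n)$.

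Let $\mathcal A_1$ be the event that $G_{11}\in[2\lambda,3\lambda]$ and that all other entries in columns $1$ and $n$ lie in $[-\lambda,\lambda]$. Then (a)--(c) hold for $k=1$, and $\Prb[\mathcal A_1]\ge n^{-O(1)}$.

Given $\mathcal A_k$ with $k\le n-2$, let $\zeta=Ge_{k+1}$ and $h_k=\min\{1,\theta_k/(n\sigma)\}$. Let $\mathcal A_{k+1}$ require in addition that
\[
\max_{p\ge2}|\zeta_p|\le\lambda,\qquad \Big|\sum_{p\ge2}\pi_p\zeta_p\Big|\le2,\qquad 4\lambda\theta_k\le\pi^T\zeta\le4\lambda\theta_k+h_k .
\]
By \eqref{eq:small} and \eqref{eq:Qpi}, $4/9\le\pi_1\le1$ and $\sum_{p\ge2}|\pi_p|\le1$. By Chebyshev's inequality, the first two conditions hold together with conditional probability at least $1/2$. Given them, the third confines $\zeta_1$ to an interval of length at least $h_k$ inside $[-7,7+9\lambda\theta_k]$. Hence (a) holds for $k+1$, and on $\mathcal A_k$, for an absolute constant $c>0$,
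\begin{equation}\label{eq:step}
\Prb[\mathcal A_{k+1}\mid\mathcal F_k]\ge c\,h_k\exp(-81\lambda^2\theta_k^2).
\end{equation}

The column $We_{k+1}$ vanishes on $[k]$, so $\El_{[k]}$ fixes it. By \eqref{eq:border}, the pivot column is
\[
x=e_{k+1}-\one_{>k+1}+\sigma(I-Q)\zeta+\beta w,\qquad w=Qe_{k+1},\qquad \beta=\sigma\pi^T\zeta/\theta_k .
\]
Here $4\sigma\lambda\le\beta\le4\sigma\lambda+1/n$, $w_{k+1}=1$, and $|w_p-1|\le2\rho$ for $p>k+1$. The vector $(I-Q)\zeta=(I-R)\zeta-\Delta R\zeta$ vanishes on $[k+1]$, and its entries are at most $2\lambda+40\rho\lambda\le3\lambda$ in magnitude. Therefore
\[
x_{k+1}=1+\beta,\qquad -1-3\sigma\lambda\le x_p\le-1+O(1/n)\quad\text{for }p>k+1 .
\]
Row $k+1$ is the next pivot, which proves (b). Since $v^{(k)}=w/\theta_k$, we obtain (c) from
\[
\frac1{\theta_{k+1}}=v^{(k+1)}_{k+2}=\frac{w_{k+2}-x_{k+2}/x_{k+1}}{\theta_k}=\frac{2+O(1/n)}{\theta_k}.
\]

Let $N=m+\lceil\log_2(1/\sigma)\rceil+C_0$ for a large absolute integer $C_0$. Then $N\le n-1$ if $C$ is large. Independently of $\mathcal A_N$, with probability at least $1/2$, the remaining columns of $G$ have entries at most $1/\sigma$ in magnitude. When both events hold, $\|B\|_{\max}\le2$ and
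\[
\gp(B)\ge1/(2\theta_N)>14\cdot2^m/\sigma .
\]
By (c), $\lambda^2\sum_k\theta_k^2=O(\log n)$. Multiplying the bounds \eqref{eq:step} gives
\[
\Prb[\mathcal A_N]\ge n^{-O(1)}2^{-O(N)}\prod_{k<N}\min\Big\{1,\frac{2^{-k}}{n\sigma}\Big\}\ge\sigma^{O(1)}\,2^{-O(m)}\,2^{-(m+\log_2n+O(1))^2/2}.
\]
For large $n$, the second copy of $\log_2n$ in the statement absorbs the terms $O(m)$ and $O(1)$ in the exponent.
\end{proof}

Take $\sigma=2^{-\sqrt n}$, for which Theorem \ref{thm:gauss} applies to $W$ when $n$ is large. The choice $m=1$ shows that the scale $1/\sigma$ in Theorem \ref{thm:gauss}(ii) cannot be replaced by $\sigma^{-c}$ for any $c<1$. The choice $m=\lfloor\sqrt n\rfloor$ shows that the coefficient $\frac12$ of $m^2$ cannot be increased.

\begin{proposition}\label{prop:ill}
Let $1\le m\le n-5$. For every sufficiently small $\sigma>0$, there is a Higham$^2$ matrix $A$ with
\[
\Prb\big[\gp(A+\sigma G)>\tfrac12(5/4)^m\big]\ge1-(3m+10)/n .
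\]
\end{proposition}

\begin{proof}
Let $A_0$ have the columns $a_n=\one$, $a_{m+4}=e_2-\frac12e_1$, and
\[
a_{s+2}=e_s-\tfrac34(e_{s+1}+e_{s+2})-\tfrac78\,2^{-s}e_1\qquad\text{for }2\le s\le m+1,
\]
with all other columns zero. The first three pivot rows of $A_0+\sigma G$ depend only on $G$, and each is uniformly distributed on $[n]$. They avoid $[m+3]$ with probability at least $1-(3m+9)/n$. Fix such a $G$ and let $\sigma\to0$.

After three steps, columns $4,\dots,m+4$ agree with those of $A_0$ up to $O(\sigma)$. In $A_0$, the entry in row $s$ is strictly the largest in column $s+2$, and row $s$ vanishes in columns $s+3,\dots,m+3$. So for small $\sigma$ the next $m$ pivot rows are $2,\dots,m+1$. Afterwards, entry $(m+2,m+4)$ converges to $x_{m+2}$, where
\[
x_2=1,\qquad x_3=\tfrac34,\qquad x_s=\tfrac34(x_{s-1}+x_{s-2}).
\]
By induction, $x_s\ge\frac35(5/4)^{s-2}$. Since $\|A_0+\sigma G\|_{\max}\to1$, Fatou's lemma gives the claimed inequality for $A_0$, with strict inequality, for all small $\sigma$.

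Fix such a $\sigma$. For $j<n$, column $j$ of $A_0$ lies in $\mathcal C_j\cap y^\perp$. Hence $A_\eta=(1-\eta)A_0+\eta W$ satisfies \eqref{eq:HH} and $\|A_\eta\|_{\max}=1$ for $0\le\eta\le1$, and it is nonsingular for all but finitely many $\eta$. As $\eta\to0$, the law of $A_\eta+\sigma G$ converges in total variation to that of $A_0+\sigma G$. We take $A=A_\eta$ for a suitable small $\eta$.
\end{proof}

With $m=\lfloor\sqrt n\rfloor$, the growth is $2^{\Omega(\sqrt n)}$ with probability $1-o(1)$. Thus small noise alone does not bring the growth near $2$ uniformly over all Higham$^2$ matrices; the noise must be small relative to the conditioning of $A$. We do not know whether the factor $n$ in the hypothesis $n\sigma\|A^{-1}\|_2\le1/40$ can be reduced to $\sqrt n$.

\end{document}
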